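\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\per}{per}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}

\title{The Critical Depth of Weakly Coupled Multilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient methods for $n$-level optimization assume that each level has a unique optimal response, and nested differentiation makes their cost exponential in $n$. We determine how deep a weakly coupled problem can be before these two difficulties become unavoidable. We consider unconstrained problems in which each objective is strongly convex in its own variable and Lipschitz in the others, the coupling is diagonally dominant, and no level influences another by more than $\delta$. Higher derivatives are bounded at the Gevrey rate $R^k k!^s$.

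If $\delta(1+Rn^{s-1})$ is below a constant, then all reduced objectives are strongly convex, and a single-loop method approximates the solution and the hypergradient to any fixed fraction of $\delta$ in polynomial time. For $\delta\ge1/n$ and large $n$, this threshold is sharp up to a constant factor in the worst case. Above it, finding the solution to accuracy $\delta/400$ is \#P-hard even when all reduced objectives are strongly convex. If also $s>1$, uniqueness can fail, and then constant accuracy is PSPACE-hard and needs $2^{\Omega(n)}$ queries. For mean-field coupling, $\delta=1/n$, the transition occurs exactly at Gevrey index two.
\end{abstract}

\section{Introduction}

\paragraph{Multilevel optimization}
Suppose that $n$ decision-makers choose $x_i\in\bbR^{d_i}$ in the order $i=1,\dots,n$. Each minimizes an objective $f_i(x_1,\dots,x_n)$ and anticipates the responses of those who follow. When the minimizers are unique, the problem is described by the backward recursion
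\begin{equation}\label{eq:ml}
F_i(x_1,\dots,x_i)=f_i(x_1,\dots,x_i,x_{i+1}^*,\dots,x_n^*),\qquad
x_i^*(x_1,\dots,x_{i-1})=\argmin_{x_i}F_i(x_1,\dots,x_i),
\end{equation}
where the responses are substituted one after another. We call $F_i$ the \emph{reduced objective} of level $i$, and $\nabla F_1$ the \emph{hypergradient}.

\paragraph{Existing study on bilevel optimization}
For $n=2$ we have $F_2=f_2$, so strong convexity of the lower level is a condition on the data. Gradient methods \cite{FDFP17,GW18} and their complexity \cite{CJZ} have been studied extensively under this condition.

\paragraph{Existing study on multilevel optimization}
Sato, Tanaka and Takeda \cite{STT21} gave a gradient method for general $n$, which differentiates through nested iterative solvers. They assume that all lower-level solutions are unique, and the cost of one gradient is exponential in $n$. They pose two problems: to approximate the gradient when $n$ is large, and to weaken the assumptions. Later analyses assume strong convexity or nondegeneracy of the reduced objectives \cite{GKV25,GC24}. For $n\ge3$ such a hypothesis concerns implicitly defined functions. Each level differentiates the responses below it, so the Hessian of $F_1$ involves derivatives of the data up to order $n+1$.

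One might expect weak coupling to remove both difficulties. If nobody has much influence on anybody else, anticipation should be a small correction, and the solution should be near the Nash equilibrium of the game with simultaneous moves.

\paragraph{Contribution of this paper}
We show that this expectation holds up to a critical depth and fails beyond it. Assumption~\ref{asp} defines our class of weakly coupled problems by conditions on the $f_i$ alone. Its parameters are the largest pairwise influence $\delta$ and the growth rate $R^kk!^s$ of the derivatives. The index $s=1$ describes analytic functions, and $s>1$ describes the larger Gevrey classes of $C^\infty$ functions.
\begin{itemize}[leftmargin=*]
\item If $\delta(1+Rn^{s-1})$ is below a constant, every $F_i$ is globally strongly convex in $x_i$, and the solution is within $O(\delta)$ of the Nash equilibrium (Theorem~\ref{thm:wp}). A single-loop method of order $r$ attains error $O(\delta q^r)$ in the solution and the hypergradient, where $q=O(\delta(1+Rn^{s-1}))$. Its cost is polynomial for each fixed $r$ (Theorem~\ref{thm:alg}).
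\item If $\delta\ge1/n$, $n$ is large, and $R\delta n^{s-1}$ is above another constant, accuracy $\delta/400$ is \#P-hard even when all $F_i$ are strongly convex (Theorem~\ref{thm:sharpP}). If also $s>1$, exponentially small perturbations of a trivial problem can destroy uniqueness and move the leader's decision by a constant. Constant accuracy then becomes PSPACE-hard and needs exponentially many queries (Theorem~\ref{thm:pspace}).
\end{itemize}
For fixed $R$ and $1<s\le2$, the critical depth is therefore $\Theta(\delta^{-1/(s-1)})$ as $\delta\to0$. For $n$ players with influence $1/n$ each, the order of moves is asymptotically irrelevant throughout the class when $s<2$, but not when $s>2$ (Corollary~\ref{cor:mf}). To our knowledge, no such threshold has been identified before.

A rough count explains the exponent. A derivative of order $k$ reaches an upper level through a chain of about $k$ players. Each link costs a factor $\delta$, and the fixed order of the players saves a factor $k!$. The contribution is about $(R\delta)^kk!^{s-1}$, and $k$ can be as large as $n$.

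\section{Related existing methods}

\subsection{Sequential games with many players}
Competitive limits of sequential oligopolies go back at least to Robson \cite{Rob90}. Hinnosaar \cite{Hin19} studies games with one scalar aggregate, whose equilibria have a formula involving iterated derivatives of the demand function. He also shows, in a two-period example, that a small rapid oscillation of the demand can change the leader's decision. This is the closest precedent we know for our mechanism. His perturbation has sizable low-order derivatives. In ours, the derivatives of every fixed order are exponentially small, and the depth amplifies them.

Small players are known to be potentially pivotal when their actions are observed \cite{LP95}. One part of our construction adapts the idea of sequential contributions to a threshold public good \cite{AP91,MM00}. Stability times governed by a Gevrey index also occur in Hamiltonian dynamics \cite{MS03}.

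\subsection{Existing methods for multilevel optimization problems}
Choe et al.\ \cite{CNXX23} compose approximate response Jacobians. Gu and Chen \cite{GC24} give a polynomial operation count for a recursion based on implicit differentiation. That count takes the derivatives of the reduced optimality conditions as given. Wang and Ma \cite{WM26} and Pan \cite{Pan26} give first-order methods for chains of any fixed length. In those chains a lower-level objective does not depend on later decisions, so differentiation is not nested as in \eqref{eq:ml}.

Hardness results for multilevel linear programs \cite{Jer85,SC26} and polynomial bilevel programs \cite{BLPV24} use constraints or nonconvex data. Our hard problems are unconstrained, and each $f_i$ is strongly convex in $x_i$. Their Nash equilibria can be found by a contraction.

Our method uses Taylor arithmetic and updates values and derivatives together. Both devices are standard in automatic differentiation \cite{GW08}. The coupling condition is of Dobrushin type, and the norm in our analysis is modeled on the interaction norms of statistical mechanics \cite{Sim93}.

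\section{Weakly coupled problems and their solutions}

\subsection{The class of problems}
Write $x=(x_1,\dots,x_n)\in\bbR^d$ with $d=\sum_id_i$. Let $|\cdot|$ be the Euclidean norm and $\nabla_j$ the gradient in $x_j$. An \emph{influence matrix} is a nonnegative matrix $(w_{ij})$ with zero diagonal whose row and column sums are at most $1$. Level $i$ measures a displacement $v\in\bbR^d$ by
\[
|v|_i=|v_i|+\sum_jw_{ij}|v_j|.
\]
For a $k$-linear form $A$, let $\|A\|_i$ be the least constant with $|A[v^1,\dots,v^k]|\le\|A\|_i\prod_l|v^l|_i$. Throughout the paper we fix $\theta\in(0,1)$ and $M\ge3$, and put $\mu=(1-\theta)/(2M)$. Implied constants may depend on $\theta$, $M$ and $s$.

\begin{assumption}\label{asp}
The functions $f_i$ are $C^\infty$. There is an influence matrix with entries at most $\delta$ such that, at every point and for all $j\ne i$,
\begin{enumerate}[label=(\roman*)]
\item $\nabla^2_{ii}f_i\succeq I$ and $\|\nabla^2_{ij}f_i\|\le\theta w_{ij}$;
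\item $|\nabla_jf_i|\le Mw_{ij}$ and $\|D^2f_i\|_i\le M$;
\item $\|D^{k+3}f_i\|_i\le MR^kk!^s$ for all $k\ge0$.
\end{enumerate}
\end{assumption}

For $0<\delta\le1$, $s\ge1$ and $R>0$, we denote the set of these problems by $\cC(n,\delta,s,R)$. A typical member has $f_i(x)=g_i(x_i,\sum_jw_{ij}A_{ij}x_j)$, where $\|A_{ij}\|\le1$ and $g_i$ satisfies the corresponding bounds in its two arguments. Regular networks of degree $1/\delta$ are included, and so is \emph{mean-field coupling}, where $w_{ij}=1/n$ for $j\ne i$. The total influence on a level need not be small.

By (i) and (ii), the map $x\mapsto(x_j-\nabla_jf_j(x)/M)_j$ is a contraction in the norm $\max_j|x_j|$. Its fixed point is the unique Nash equilibrium, which we denote by $x^{\mathrm N}$.

\subsection{Existence and uniqueness of optima below the critical depth}

\begin{theorem}\label{thm:wp}
Suppose that Assumption~\ref{asp} holds and that
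\begin{equation}\label{eq:sub}
q:=1280\,\mu^{-3}\,\delta\,(1+Rn^{s-1})\le 1/M.
\end{equation}
Then all $F_i$ and $x_i^*$ in \eqref{eq:ml} are well defined and $C^\infty$, and
\[
\tfrac12I\preceq\nabla^2_{ii}F_i\preceq(M+\tfrac12)I\quad\text{everywhere}.
\]
The unique solution $x^*$ satisfies $\max_j|x_j^*-x_j^{\mathrm N}|\le40\mu^{-3}\delta$.
\end{theorem}

The proof is in Supplementary material~\ref{app:wp} and~\ref{app:alg}. The theorem derives the uniqueness hypothesis of \cite{STT21} from the data. For $s=1$, condition \eqref{eq:sub} does not involve $n$, so it covers hierarchies of every depth.

\section{Proposed method: Simultaneous descent on truncated jets}

\subsection{A single system for all levels}
We give each level an infinitesimal perturbation $t_j\in\bbR^{d_j}$ and record how the later levels respond. One further variable $t_0$ will be used to read off Hessians. A \emph{jet} is a sum
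\[
U=\sum_{S\subseteq\{0,\dots,n\}}U_S,
\]
where $U_S$ is a multilinear function of $(t_l)_{l\in S}$. Jets are multiplied as polynomials, and any term of degree at least two in one of the vectors $t_l$ is discarded. Write $\tilde U=U-U_\emptyset$. A smooth function acts on jets by its Taylor expansion, which terminates:
\[
g(U)=\sum_{k=0}^{n+1}\frac1{k!}D^kg(U_\emptyset)[\tilde U,\dots,\tilde U].
\]
This action respects composition. We use three linear operations.
\begin{itemize}[leftmargin=*]
\item $\pi_j$ sets $t_j=\dots=t_n=0$, and $\pi_{n+1}$ is the identity.
\item $\Delta_jU$ is the derivative of $U$ in $t_j$ at $t_j=\dots=t_n=0$. Thus $\pi_{j+1}U=\pi_jU+(\Delta_jU)t_j$.
\item $\Pi_r$ discards all terms with $|S|>r$.
\end{itemize}
For an $\bbR^d$-valued jet $X=(X_1,\dots,X_n)$, define
\begin{equation}\label{eq:G}
G_j(X)=\nabla_jf_j(\pi_jX)+\sum_{k>j}(\Delta_jX_k)^\top\nabla_kf_j(\pi_jX).
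\end{equation}
The first term is the gradient in the simultaneous game. The second accounts for anticipation.

Fix $i\in\{0,\dots,n\}$ and decisions $a=(a_1,\dots,a_i)$ of the first $i$ levels. We call $X$ \emph{admissible} for $a$ if
\begin{equation}\label{eq:adm}
X_j=a_j\ \ (j<i),\qquad X_i=a_i+t_0+t_i,\qquad X_j=Z_j+t_j\ \ (j>i),
\end{equation}
where $Z_j$ is a jet in $t_0,\dots,t_{j-1}$ only. Here $t_0\in\bbR^{d_i}$; for $i=0$, both $t_0$ and the middle equation are absent. Algorithm~\ref{algo} approximately solves the equations $G_j(X)=0$, $j>i$, in one loop.

\begin{algorithm}[ht]
\caption{Approximation of $x^*$ (for $i=0$) or of $\nabla F_1(a_1)$ (for $i=1$)}\label{algo}
\begin{algorithmic}[1]
\Require Order $r\ge0$, iteration number $T$, initial vectors $x_j^{(0)}$ for $j>i$, and $a_1$ if $i=1$.
\State $Z_j:=x_j^{(0)}$ for $j>i$. Throughout, $X$ is formed from $Z$ by \eqref{eq:adm}.
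\For{$T$ iterations}
\State $Z_j:=\Pi_r\bigl(Z_j-G_j(X)/M\bigr)$ simultaneously for all $j>i$.
\EndFor
\State \Return the constant terms $\hat x_j$ of $Z_j$ and, if $i=1$, the constant term $\hat g$ of $G_1(X)$.
\end{algorithmic}
\end{algorithm}

\subsection{Global convergence and complexity}
We count real arithmetic operations. Let $\nabla f_1,\dots,\nabla f_n$ be given by programs of total length $c_f\ge d$. The programs may use arithmetic and smooth univariate functions whose first $r$ Taylor coefficients cost $\mathrm{poly}(r)$ operations.

\begin{theorem}\label{thm:alg}
Suppose that Assumption~\ref{asp} and \eqref{eq:sub} hold. Let $x_j^*$, $j>i$, be the optimal decisions that follow $a$, and put $D_0=\max_{j>i}|x_j^{(0)}-x_j^*|$. Algorithm~\ref{algo} satisfies
\[
\max_{j>i}|\hat x_j-x_j^*|\le e_{r,T}:=(1-\mu)^T(D_0+1)+40\mu^{-3}\delta q^r .
\]
For $i=1$ it also satisfies $|\hat g-\nabla F_1(a_1)|\le Me_{r,T}$. One iteration costs $c_f(2d)^{O(r+1)}$ operations.
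\end{theorem}

The proof is in Supplementary material~\ref{app:alg}. Since $q\le1/3$, an error of any fixed fraction of $\delta$ needs only a constant order $r$. The total cost is then $c_f\,d^{O(1)}\log((2+D_0)/\delta)$.

\section{Problems beyond the critical depth}
In this section $\delta=\delta(n)$ and $R=R(n)$ satisfy, for all large $n$,
\begin{equation}\label{eq:super}
1/n\le\delta\le1,\qquad R\,\delta\,n^{s-1}\ge40(5s)^s.
\end{equation}
For the statements about \#P and PSPACE, $\delta(n)$ is rational and computable in time polynomial in $n$, and the objectives are given by explicit formulas. All our examples have $d_i=1$.

\subsection{Hardness with strongly convex levels}

\begin{theorem}\label{thm:sharpP}
Let $s\ge1$ and assume \eqref{eq:super}. Computing $x_1^*$ to within $\delta/400$ on $\cC(n,\delta,s,R)$ is \#P-hard under Turing reductions. This holds even under the promise that $\frac12\le\nabla^2_{ii}F_i\le2$ everywhere for every $i$.
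\end{theorem}

The proof is in Supplementary material~\ref{app:sharpP}. Thus assuming strong convexity of the reduced objectives does not move the computational threshold.

\subsection{Loss of uniqueness and hardness at constant accuracy}
When ties occur, we allow every way of resolving them.

\begin{definition}
Consider maps $\sigma_j(x_1,\dots,x_{j-1})$, $j=1,\dots,n$. Suppose that, after every history, $\sigma_j$ minimizes $f_j$ when the later levels follow $\sigma_{j+1},\dots,\sigma_n$. The point generated by these maps is called a \emph{solution}.
\end{definition}

These are the pure subgame perfect outcomes. If all minimizers are unique, the definition agrees with \eqref{eq:ml}.

\begin{theorem}\label{thm:pspace}
Let $s>1$ and assume \eqref{eq:super}. For all large $n$, the class $\cC(n,\delta,s,R)$ contains a family of problems with the following properties. Each member has a solution and has $x^{\mathrm N}=0$. It differs by $e^{-\Omega(n)}$, relative to the bounds in Assumption~\ref{asp}, from a quadratic problem in which $0$ is a dominant strategy at every level. Moreover:
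\begin{enumerate}[label=(\alph*)]
\item In some member, a lower-level problem has two minimizers after some history, and every solution has $x_1>1/20$.
\item On this family, it is PSPACE-hard to approximate the first coordinate of a solution to within $1/50$.
\item A randomized algorithm that achieves this accuracy with probability $2/3$ on every member needs at least $\frac13\,2^{\lfloor(n-2)/3\rfloor}$ queries in the worst case. This holds even if a query returns the values and all derivatives of all objectives at a point.
\end{enumerate}
\end{theorem}

The proof is in Supplementary material~\ref{app:pspace}. The bottom third of the levels amplifies the perturbation until one reduced objective has two wells. The middle third turns the choice between these wells into an effect of constant size. The top third uses that effect as the payoff of a quantified Boolean formula.

\subsection{The mean-field transition}

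\begin{corollary}\label{cor:mf}
Fix $s\ge1$ and $R>0$, and consider $\cC(n,1/n,s,R)$ for large $n$.
\begin{enumerate}[label=(\alph*)]
\item If $s<2$, every $F_i$ is strongly convex in $x_i$, and $\max_j|x_j^*-x_j^{\mathrm N}|=O(1/n)$. If $d$ is polynomial in $n$, the solution and the hypergradient can be computed to accuracy $\varepsilon\in(0,1)$ with $c_f\,\mathrm{poly}(n,1/\varepsilon)\log(2+D_0)$ operations.
\item If $s>2$, the conclusions of Theorems~\ref{thm:sharpP} and~\ref{thm:pspace} hold.
\item If $s=2$, Theorems~\ref{thm:wp} and~\ref{thm:alg} apply for sufficiently small $R$, and Theorems~\ref{thm:sharpP} and~\ref{thm:pspace} apply for $R\ge4000$.
\end{enumerate}
\end{corollary}

\begin{proof}
Substitute $\delta=1/n$ into \eqref{eq:sub} and \eqref{eq:super}. For the operation count, note that $q\le n^{-(2-s)/2}$ for large $n$. Take $r=\lceil2\log(1/\varepsilon)/((2-s)\log n)\rceil$ and $T=O(\log((2+D_0)/\varepsilon))$ in Theorem~\ref{thm:alg}.
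\end{proof}

\section{Conclusion}

\paragraph{Summary}
Under Assumption~\ref{asp}, with $\delta$ small and $n\delta\ge1$, the number $R\delta n^{s-1}$ governs both uniqueness and tractability in the worst case. Below the threshold, Algorithm~\ref{algo} gives an approximate gradient of the kind sought in \cite{STT21}, with a global error bound. Above it, weak coupling and infinite differentiability do not prevent hardness.

\paragraph{Limitation and future work}
The constants in \eqref{eq:sub} and \eqref{eq:super} are far apart, and we claim no sharpness when $n\delta<1$. We have not tested the algorithm numerically. Assumption~\ref{asp} excludes constraints and unbounded bilinear couplings. The hard problems depend on $n$ and use different objectives at different levels. Whether the same transition occurs for one fixed objective $g(x_i,\frac1n\sum_jx_j)$ shared by all players remains open. It would also be useful to remove the factor $d^{O(r)}$ by reverse-mode differentiation.

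\appendix
\section*{Supplementary materials}
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:wp}}\label{app:wp}
We first choose a norm in which the anticipation term of \eqref{eq:G} is small. Put
\[
\rho_-=\frac{20\delta}{\mu},\qquad\rho_+=\frac{\mu^2}{64(1+Rn^{s-1})},
\]
so that $q=\rho_-/\rho_+<1$. For $\rho\in[\rho_-,\rho_+]$ and $b=2\rho/\mu$ we have
\begin{equation}\label{eq:small}
16b\le\mu/2,\qquad 10\delta/\rho\le\mu/2,\qquad 2bRn^{s-1}\le1/2.
\end{equation}
For a jet $U$ with values in a seminormed space, let $\|U_S\|$ be the operator norm of the multilinear map $U_S$, and set
\[
|U|=\sum_S\rho^{|S|}\|U_S\|,\qquad|U|^{(l)}=\sum_{S\ni l}\rho^{|S|}\|U_S\|.
\]
For a tuple $U=(U_1,\dots,U_n)$ of jets, set
\[
N(U)=\max\Bigl\{\max_j|U_j|,\ \max_l\sum_j|U_j|^{(l)}\Bigr\}.
\]
Discarding terms does not increase any of these quantities. We need three further properties.

First, a bilinear product of norm at most one satisfies $|UV|\le|U||V|$ and $|UV|^{(l)}\le|U|^{(l)}|V|+|U||V|^{(l)}$. Hence, for tuples,
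\begin{equation}\label{eq:prod}
N\bigl((U_jV_j)_j\bigr)\le2N(U)N(V).
\end{equation}
Second, for an $\bbR^d$-valued jet $V=(V_1,\dots,V_n)$, let $J(V)$ be the tuple whose $j$th entry is all of $V$, measured in $|\cdot|_j$. The bounds on the row and column sums of $(w_{ij})$ give
\begin{equation}\label{eq:J}
N(J(V))\le2N(V).
\end{equation}
Third, let $Q_j(V)=(\Delta_jV_k)_{k>j}$, with values normed by the sum of the operator norms. A term of $V_k$ indexed by $S$ contributes to $\Delta_jV_k$ only if $j=\max S$. Thus $|\Delta_jV_k|\le|V_k|^{(j)}/\rho$ and $\sum_j|\Delta_jV_k|^{(l)}\le|V_k|^{(l)}/\rho$. Summing over $k$ gives
\begin{equation}\label{eq:Q}
N(Q(V))\le N(\tilde V)/\rho.
\end{equation}

\begin{lemma}\label{lem:contr}
Let $\Psi_j(X)=\pi_jX_j-G_j(X)/M$ for $j=1,\dots,n$. On the convex set of all $\bbR^d$-valued jets with $N(\tilde X)\le b$, the map $\Psi$ is $(1-\mu)$-Lipschitz in the norm $N$.
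\end{lemma}

\begin{proof}
Let $H_j=D^2f_j(X)$, with values normed by $\|\cdot\|_j$, and let $Y=J(\tilde X)$. We have $|Y_j|\le2b$, and $k!\le n^k$ for $k\le n$. Taylor expansion, Assumption~\ref{asp}(iii) and \eqref{eq:small} give
\[
|\tilde H_j|\le\sum_{k=0}^n\frac{MR^kk!^s}{(k+1)!}|Y_j|^{k+1}\le2M|Y_j|,\qquad
|\tilde H_j|^{(l)}\le\sum_{k=0}^n\frac{MR^kk!^s}{k!}|Y_j|^k|Y_j|^{(l)}\le2M|Y_j|^{(l)}.
\]
Therefore $N(\tilde H)\le4Mb$ and $N(H)\le2M$. We now bound the derivative of $\Psi$ in a direction $V$.

Consider first the map $X\mapsto\bigl(\pi_j(X_j-\nabla_jf_j(X)/M)\bigr)_j$. The constant terms of the $H_j$ contribute a block matrix whose diagonal blocks have norm at most $1-1/M$, and whose other blocks have norm at most $\theta w_{jk}/M$. The row and column sums of these bounds are at most $1-2\mu$. So this contribution has norm at most $(1-2\mu)N(V)$. By \eqref{eq:prod} and \eqref{eq:J}, the contribution of $\tilde H$ has norm at most $4N(\tilde H)N(V)/M\le16bN(V)$.

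Next let $P_j(X)=(\nabla_kf_j(X))_{k>j}$, with values normed by the maximum over $k$. A unit vector in block $k\ne j$ has $|\cdot|_j$-seminorm at most $\delta$. Hence
\[
N(P'(X)V)\le2\delta N(H)N(J(V))\le8M\delta N(V).
\]
Integrating from $X_\emptyset$ and using Assumption~\ref{asp}(ii), we get $N(P(X))\le M\delta+8M\delta b\le3M\delta$. The anticipation term in \eqref{eq:G} is $Q_j(X)^\top\pi_jP_j(X)$. By \eqref{eq:prod} and \eqref{eq:Q}, the derivative of this tuple has norm at most
\[
2\cdot\frac{N(V)}\rho\cdot3M\delta+2\cdot\frac b\rho\cdot8M\delta N(V)\le\frac{10M\delta}\rho N(V).
\]
Altogether, $N(\Psi'(X)V)\le(1-2\mu+16b+10\delta/\rho)N(V)\le(1-\mu)N(V)$.
\end{proof}

\begin{lemma}\label{lem:fixed}
For every $a=(a_1,\dots,a_i)$ there is an admissible $X^*$ such that $G_j(X^*)=0$ for all $j>i$, and $N(\tilde X^*)\le2\rho/\mu$ for every $\rho\in[\rho_-,\rho_+]$.
\end{lemma}

\begin{proof}
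The update $Z_j\mapsto\Psi_j(X)=Z_j-G_j(X)/M$, $j>i$, preserves admissibility. Suppose that $N(\tilde X)\le b$. Since $\Psi(X_\emptyset)$ is a constant jet, Lemma~\ref{lem:contr} bounds the nonconstant part of $\Psi(X)$ by $(1-\mu)b$. The explicit $t$-terms in \eqref{eq:adm} have norm at most $2\rho=\mu b$. So the update preserves the condition $N(\tilde X)\le b$, and it is a contraction on this closed set. Its iterates from $Z=0$ do not depend on $\rho$. Their limit has the stated properties.
\end{proof}

\begin{lemma}\label{lem:ident}
Suppose that, for each $j>i$, the function $F_j$ is smooth and strongly convex in $x_j$. Then $Z_j^*=x_j^*(X_1^*,\dots,X_{j-1}^*)$ for $j>i$. If $i\ge1$, then also
\begin{equation}\label{eq:ident}
\pi_{i+1}f_i(X^*)=F_i(a_1,\dots,a_{i-1},a_i+t_0+t_i),\qquad G_i(X^*)_\emptyset=\nabla_iF_i(a).
\end{equation}
\end{lemma}

\begin{proof}
The responses $x_j^*$, $j>i$, are smooth by the implicit function theorem. Write $X=X^*$ and use downward induction on $j$. If the first claim holds for all $k>j$, then $\pi_{j+1}X_k=x_k^*(\pi_{j+1}X_1,\dots,\pi_{j+1}X_{k-1})$ for these $k$. Consequently
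\[
\pi_{j+1}f_j(X)=F_j(X_1,\dots,X_{j-1},Z_j+t_j).
\]
Apply $\Delta_j$. Since $\Delta_jX_j=I$ and $\Delta_jX_k=0$ for $k<j$, the chain rule gives
\[
0=G_j(X)=\nabla_jF_j(X_1,\dots,X_{j-1},Z_j).
\]
The jet $Z_j'=x_j^*(X_1,\dots,X_{j-1})$ solves the same equation. The constant terms of $Z_j$ and $Z_j'$ agree by strong convexity. If the two jets differed, take an inclusion-minimal set $S$ at which they differ. Subtracting the $S$-terms of the two equations would give $\nabla^2_{jj}F_j\,(Z_j-Z_j')_S=0$, which is impossible. This proves the first claim. The same computation at $j=i$ gives \eqref{eq:ident}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
We use downward induction on $i\ge1$. Suppose that the claims about $F_j$ and $x_j^*$ hold for $j>i$. Then $F_i$ is well defined and smooth. Fix $a$ and a unit vector $v\in\bbR^{d_i}$, and take $\rho=\rho_+$. Evaluating the $\{0,i\}$-term of \eqref{eq:ident} at $t_0=t_i=v$ gives
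\[
\nabla^2_{ii}F_i(a)[v,v]=D^2f_i\bigl[X^*_{\{0\}}(v),X^*_{\{i\}}(v)\bigr]+\sum_{k>i}\nabla_kf_i^\top(X_k^*)_{\{0,i\}}(v,v),
\]
where the derivatives of $f_i$ are evaluated at $X^*_\emptyset$.

Both arguments of $D^2f_i$ have $i$th block $v$. By Lemma~\ref{lem:fixed}, the norms of their other blocks sum to at most $b/\rho=2/\mu$. These other blocks therefore have $|\cdot|_i$-seminorm at most $2\delta/\mu=\rho_-/10\le q/10$. The last sum has absolute value at most $M\delta b/\rho^2=Mq/10$. It follows that
\[
\bigl|\nabla^2_{ii}F_i(a)[v,v]-\nabla^2_{ii}f_i[v,v]\bigr|\le M\Bigl(\frac q5+\frac{q^2}{100}+\frac q{10}\Bigr)\le\frac12.
\]
This proves the Hessian bounds. Hence $x_i^*$ exists, is unique and is smooth. The bound on $x^*-x^{\mathrm N}$ is proved at the end of the next subsection.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
\begin{proof}
Measure all jets with $\rho=\rho_-$. Since $\Pi_r$ does not increase norms, the argument of Lemma~\ref{lem:fixed} shows that every iterate satisfies $N(\tilde X)\le b$. For $|S|\ge r+1$ we have $\rho_-^{|S|}\le q^{r+1}\rho_+^{|S|}$. The bound of Lemma~\ref{lem:fixed} at $\rho_+$ therefore gives
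\[
N(Z^*-\Pi_rZ^*)\le q^{r+1}\cdot2\rho_+/\mu=40\mu^{-2}\delta q^r.
\]
Let $E_k$ be the $N$-distance from the $k$th iterate to $X^*$. Lemma~\ref{lem:contr} yields
\[
E_{k+1}\le(1-\mu)E_k+40\mu^{-2}\delta q^r,\qquad E_0\le D_0+b\le D_0+1.
\]
Hence $E_T\le e_{r,T}$. By Lemma~\ref{lem:ident}, the constant term of $Z_j^*$ is $x_j^*$, which proves the first bound. If $i=1$, then $X_1$ is fixed, so $G_1(X)-G_1(X^*)=-M(\Psi_1(X)-\Psi_1(X^*))$. Lemma~\ref{lem:contr} and \eqref{eq:ident} give the second bound.

A scalar jet of degree at most $r$ has at most $(2d+1)^r$ coefficients. Each instruction of the gradient programs can thus be executed on such jets in $(2d)^{O(r+1)}$ operations. The sums in \eqref{eq:G} need $O(d^2)$ further products of scalar jets. This proves the operation count.
\end{proof}

For $r=i=0$ the anticipation terms vanish, and the algorithm converges to $x^{\mathrm N}$. Letting $T\to\infty$ proves the last assertion of Theorem~\ref{thm:wp}.

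\subsection{Proof of Theorem~\ref{thm:sharpP}}\label{app:sharpP}
Both lower bounds use the influence matrix
\[
w_{ij}=\frac1{2n}+\frac\delta2\,\mathbf 1[j=i+1]\qquad(j\ne i).
\]
Its entries are at most $\delta$, and $\sum_j|v_j|\le2n|v|_i$ for all $v$ and $i$. Call a function $g$ \emph{negligible} if, everywhere and for all $i$,
\[
\|D^kg\|_i\le e^{-n/40}\ \ (k=0,1,2),\qquad\|D^{k+3}g\|_i\le e^{-n/40}R^kk!^s\ \ (k\ge0).
\]

\begin{lemma}\label{lem:class}
Assume \eqref{eq:super} and let $n$ be large.
\begin{enumerate}[label=(\alph*)]
\item Let $f_i=\frac12x_i^2+\sum_{j>i}c_{ij}x_j+g_i(x)$, where $|c_{i,i+1}|\le\delta$, the other $|c_{ij}|$ are at most $1/n$, and $g_i$ is negligible. Then $(\frac54f_i)_i$ belongs to $\cC(n,\delta,s,R)$.
\item If, for every $k\ge0$, all partial derivatives of $g$ of order $k$ are bounded by $3\cdot2^{-n/3}(20/\delta)^k$, then $g$ is negligible.
\end{enumerate}
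\end{lemma}

\begin{proof}
For (a), we have $|c_{ij}|\le2w_{ij}$. With $\epsilon=e^{-n/40}$, it follows that $|\nabla_jf_i|\le(2+\epsilon)w_{ij}$, $|\nabla^2_{ij}f_i|\le\epsilon w_{ij}$, $\nabla^2_{ii}f_i\ge1-\epsilon$ and $\|D^2f_i\|_i\le1+\epsilon$. Higher derivatives come only from $g_i$. This suffices because $M\ge3$.

For (b), put $A=40n/\delta\le40n^2$. Then $\|D^kg\|_i\le3\cdot2^{-n/3}A^k$. The inequality $u^k\le k!\,e^u$ with $u=(A/R)^{1/s}$, together with \eqref{eq:super}, gives
\[
A^k\le R^kk!^s\exp\bigl(s(A/R)^{1/s}\bigr)\le R^kk!^se^{n/5}.
\]
Since $\frac{\ln2}3-\frac15>\frac1{40}$, we have $3\cdot2^{-n/3}A^3e^{n/5}\le e^{-n/40}$ for large $n$.
\end{proof}

The factor $\frac54$ changes no minimizer, and we omit it from the constructions. The next lemma describes a chain of levels, each of which doubles a signal.

\begin{lemma}[Amplification]\label{lem:amp}
Let $\varrho_k=2^{k-m}/10$ and $\kappa\in[-1,1]$. Say that $h$ has property $(\mathrm H_k)$ if it is holomorphic on $|t|<\varrho_k$, real on the real axis, and satisfies $|h(t)-\kappa t|\le2^{m-k}|t|^2$. If $h_0$ has property $(\mathrm H_0)$, there are functions $h_k$ with property $(\mathrm H_k)$, $1\le k\le m$, such that for real $|t|\le\varrho_k/5$ the function
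\begin{equation}\label{eq:amp}
\bbR\ni\zeta\mapsto\tfrac12\zeta^2-2h_{k-1}\bigl(\tfrac t2\sin\zeta\bigr)
\end{equation}
has second derivative in $[\frac34,\frac54]$ and has minimizer $h_k(t)$.
\end{lemma}

\begin{proof}
If $h$ has property $(\mathrm H_k)$, the coefficient of $t^{j+2}$ in $h$ is at most $\varrho_k^{-j-1}/10$ in modulus. Using $\sum_{j\ge0}(j+2)2^{-j}=6$ and $\sum_{j\ge0}(j+2)(j+1)2^{-j}=16$, we obtain
\begin{equation}\label{eq:cauchy}
|h'(\lambda)-\kappa|\le0.6|\lambda|/\varrho_k,\qquad|h''(\lambda)|\le1.6/\varrho_k\qquad(|\lambda|\le\varrho_k/2).
\end{equation}
Now let $h=h_{k-1}$ and $\varrho=\varrho_{k-1}\le1/20$. The second derivative of \eqref{eq:amp} is $1+th'\sin\zeta-\frac12t^2h''\cos^2\zeta$. By \eqref{eq:cauchy}, it lies in $[\frac34,\frac54]$ for real $|t|\le2\varrho/5$. The stationarity equation is
\begin{equation}\label{eq:stat}
\zeta=t\,h'\bigl(\tfrac t2\sin\zeta\bigr)\cos\zeta.
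\end{equation}
Consider complex $|t|<2\varrho$ and $|\zeta|\le1/5$. Then $|\sin\zeta|\le1.01|\zeta|$ and $|\cos\zeta-1|\le0.11|\zeta|$, so \eqref{eq:cauchy} gives
\[
\bigl|h'\bigl(\tfrac t2\sin\zeta\bigr)\cos\zeta-\kappa\bigr|\le0.61\cdot1.03\,|\zeta|+0.11|\zeta|\le\tfrac34|\zeta|.
\]
The right side of \eqref{eq:stat} thus has modulus at most $1.15|t|<1/5$. By Rouch\'e's theorem, \eqref{eq:stat} has exactly one root $h_k(t)$ in the disc, and this root is simple. It is therefore holomorphic in $t$, and it is real for real $t$. Finally, $|h_k(t)-\kappa t|\le\frac34\cdot1.15|t|^2\le|t|^2$.
\end{proof}

We apply the lemma to $m$ consecutive levels $z_m,\dots,z_1$, moving in this order. Put $\zeta_k=2z_k/\delta$. Let $\Phi\in[0,1/50]$ be a constant or a function of earlier decisions, and set
\begin{equation}\label{eq:beta}
\beta_k=2^{k-m}\Phi\prod_{l=k+1}^m\sin\zeta_l\qquad(0\le k\le m).
\end{equation}
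Level $z_k$ has objective $\frac{\delta^2}4(\frac12\zeta_k^2-2\zeta_{k-1})$. For $k\ge2$ this equals $\frac12z_k^2-\delta z_{k-1}$. The quantity $\zeta_0$ will be chosen so that it equals $h_0(\beta_0)$ after any later levels have responded. We have $\beta_{k-1}=\frac12\beta_k\sin\zeta_k$ and $|\beta_k|\le\varrho_k/5$. So, after every history, the unique responses are $\zeta_k=h_k(\beta_k)$. In particular,
\begin{equation}\label{eq:out}
z_m=\tfrac\delta2\,h_m(\Phi).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharpP}]
Computing the permanent of a matrix $A\in\{0,1\}^{p\times p}$ is \#P-hard \cite{Val79}. We use its classical expression as a mixed partial derivative of a product of linear forms. Suppose that we know $P\in[0,p!]$ and $L\ge1/2$ with $|\per A-P|\le L$. Define
\[
g(\xi)=\frac{p^p}L\Bigl(\prod_{j=1}^p\sum_{k=1}^pA_{jk}\sin\frac{\xi_k}p-P\prod_{k=1}^p\sin\frac{\xi_k}p\Bigr),\qquad
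\kappa=\partial_1\cdots\partial_pg(0)=\frac{\per A-P}L.
\]
The function $g$ is a linear combination of exponentials $e^{\mathrm i\langle\nu,\xi\rangle}$ with $\sum_k|\nu_k|\le1$. The moduli of its coefficients sum to at most $4p^{2p}$. Hence $B=12p^{2p}$ bounds $g$ on the strip $\max_k|\operatorname{Im}\xi_k|<1$, and bounds all its partial derivatives on $\bbR^p$.

Take a large $n\ge p^2$, polynomial in $p$, and put $m=n-p$. The levels are $z_m,\dots,z_1,y_p,\dots,y_1$, with $\xi_k=2y_k/\delta$. For the $z$-levels take $\Phi=1/50$ and $\zeta_0=\xi_p$. Level $y_k$ has objective $\frac{\delta^2}4(\frac12\xi_k^2-\xi_{k-1})$, where $\xi_0$ stands for $\beta_0g(\xi_1,\dots,\xi_p)$. The only nonquadratic term is in the last objective. Its partial derivatives of order $k$ are at most $2^{-m}B(2/\delta)^k$, and $2^{-m}B\le2^{-n/3}$ for large $n$. So Lemma~\ref{lem:class} applies.

We now solve the $y$-levels. Put $\epsilon=2^{-p-3}/B$ and $Y_0(t,\xi)=tg(\xi)$ for $|t|<\epsilon$. Suppose that $Y_{k-1}(t,\xi_k,\dots,\xi_p)$ is holomorphic, real at real points, and bounded by $2^{k-p-4}$ when the $\xi$-variables lie in the strip. Cauchy's estimates give $|\partial_k^2Y_{k-1}|\le1/4$ for real $\xi_k$, and $|\partial_kY_{k-1}|\le2^{k-p-3}<1/2$ for $|\xi_k|\le1/2$. By Rouch\'e's theorem, the equation $\xi_k=\partial_kY_{k-1}$ has a unique root $Y_k(t,\xi_{k+1},\dots,\xi_p)$ in this disc. The root is holomorphic and bounded by $2^{k-p-3}$. At real points it is real and minimizes $\frac12\xi_k^2-Y_{k-1}$, whose second derivative lies in $[\frac34,\frac54]$. By induction,
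\[
Y_k=t\,\partial_1\cdots\partial_kg(0,\dots,0,\xi_{k+1},\dots,\xi_p)+O(t^2).
\]
Thus $h_0=Y_p$ satisfies $h_0(0)=0$, $h_0'(0)=\kappa$ and $|h_0|\le1/8$. It follows that $|h_0(t)-\kappa t|\le|t|^2/\epsilon^2$ for $|t|\le\epsilon/2$. For large $n$ we have $2^m\ge\epsilon^{-2}$. Hence $h_0$ has property $(\mathrm H_0)$, and the response of the $y$-levels gives $\zeta_0=h_0(\beta_0)$.

By Lemma~\ref{lem:amp}, all reduced objectives have second derivative in $[\frac34,\frac54]$. The promise therefore holds after multiplication by $\frac54$. By \eqref{eq:out}, $|100x_1^*/\delta-\kappa|\le1/50$. An approximation of $x_1^*$ to within $\delta/400$ determines $\kappa$ to within $0.27$. Rounding to a multiple of $1/4$ gives $\hat\kappa$ with $|\hat\kappa-\kappa|\le1/2$.

Replace $P$ by the projection of $P+L\hat\kappa$ onto $[0,p!]$, and replace $L$ by $L/2$. This preserves $|\per A-P|\le L$. Starting from $P=0$ and $L=p!$, we reach $L<1/2$ in $O(p\log(2p))$ rounds, and $P$ then determines the integer $\per A$.
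\end{proof}

\subsection{Proof of Theorem~\ref{thm:pspace}}\label{app:pspace}
Choose a positive integer $\nu$ with $s'=1+1/\nu<s$. Let $\psi(t)=e^{-1/t^\nu}$ for $t>0$ and $\psi(t)=0$ otherwise, and put $\chi(t)=\psi(t)/(\psi(t)+\psi(1-t))$. This standard Gevrey cutoff \cite{Rod93} takes values in $[0,1]$, equals $0$ for $t\le0$, and equals $1$ for $t\ge1$. It satisfies $|\chi^{(k)}|\le C^kk!^{s'}$ for a constant $C$.

\paragraph{Construction}
Put $m=\lfloor(n-2)/3\rfloor$. Consider a quantified Boolean formula $\mathsf Q_1b_1\cdots\mathsf Q_mb_m\,\phi$, where $\phi$ is in conjunctive normal form. The levels, in order of play, are
\[
x_1;\qquad v_1,\dots,v_m;\qquad u_m,\dots,u_1;\qquad y;\qquad z_m,\dots,z_1.
\]
Up to two remaining levels are placed last. They minimize half the square of their own variable, which appears nowhere else.

If $b_l$ is existential, give the literals $b_l$ and $\neg b_l$ the values $\chi(nv_l)$ and $\chi(-nv_l)$. If it is universal, give them the values $1-\chi(-nv_l)$ and $1-\chi(nv_l)$. Define
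\[
\Gamma(v)=\prod_{\text{clauses }K}\Bigl(1-\prod_{\ell\in K}\bigl(1-\operatorname{value}(\ell)\bigr)\Bigr),\qquad
\tau=\chi(20x_1-1)\,\Gamma(v)\prod_{k=1}^m\chi(8nu_k-k)-\frac12.
\]
With $U_0=\frac1n(y+\sum_ku_k)$, the objectives are
\[
\begin{array}{ll}
x_1: & \tfrac12x_1^2-U_0,\\[2pt]
v_l: & \tfrac12v_l^2-U_0\ \text{ if }\mathsf Q_l=\exists,\qquad\tfrac12v_l^2+U_0\ \text{ if }\mathsf Q_l=\forall,\\[2pt]
u_k: & \tfrac12u_k^2-\tfrac1n\bigl(y+\sum_{l<k}u_l\bigr),\\[2pt]
y: & \tfrac12y^2-\delta z_m-\eta\,\tau\,\chi(14ny),
\end{array}
\]
where $\eta>0$ is chosen below. The $z$-levels are those of \eqref{eq:beta}, with $\Phi=\frac1{50}\sin^2(10y/\delta)$ and $\zeta_0=\beta_0$. Thus $h_0(t)=t$ and $\kappa=1$.

\begin{lemma}\label{lem:member}
For some $\eta=2^{-\mathrm{poly}(n,|\phi|)}$, both nonquadratic terms are negligible. The problem has a solution, and $x^{\mathrm N}=0$.
\end{lemma}

\begin{proof}
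The term $-\frac{\delta^2}2\beta_0$ in the objective of $z_1$ is negligible by Lemma~\ref{lem:class}(b).

For the other term, say that $g$ has type $B$ if $\|D^kg\|_i\le B^kk!^{s'}$ for all $i$ and all $k\ge0$. By the Leibniz rule, types add under multiplication. If $0\le g\le1$, then $1-g$ and $g-\frac12$ have the type of $g$. Hence $\tau\chi(14ny)$ has type $B=O(n^2(n+|\phi|))$. We have $(k+3)!\le48\cdot2^kk!$, and \eqref{eq:super} gives $R\ge n^{1-s}$. Therefore
\[
\sup_k\frac{B^{k+3}(k+3)!^{s'}}{R^kk!^s}\le48^{s'}B^3\exp\Bigl((s-s')\bigl(2^{s'}Bn^{s-1}\bigr)^{1/(s-s')}\Bigr)=2^{\mathrm{poly}(n,|\phi|)}.
\]
This gives the required $\eta$. Since $\Phi(0)=0$ and $\chi'(0)=0$, every $\nabla_if_i$ vanishes at the origin. Hence $x^{\mathrm N}=0$.

For existence we use the following consequence of Harris's theorem \cite{Har85}. A finite-horizon game of perfect information, with fixed compact intervals as action sets and continuous payoffs, has a pure subgame perfect equilibrium.

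Each of our objectives is $\frac12x_i^2$, plus a linear function of later variables, plus a bounded function. So we can choose $K_n,\dots,K_1$ successively with the following property: if all later decisions lie in their intervals $[-K_j,K_j]$, any $|x_i|>K_i$ is strictly worse than $x_i=0$, whatever the two continuations are. Given a history, let $l$ be its last index with $|x_l|>K_l$, or $0$ if there is none. Follow a fixed equilibrium of the compact game in which $x_1,\dots,x_l$ are frozen. A deviation inside the interval is unprofitable by the equilibrium property. A deviation outside it is worse than playing $0$. These strategies generate a solution.
\end{proof}

The next two lemmas hold for all maps $\sigma_j$ that generate a solution.

\begin{lemma}[An exact switch]\label{lem:switch}
There is a number $y_0\ge1/(14n)$, independent of the history, such that the set of optimal decisions of level $y$ is $\{y_0\}$ if $\tau>0$, is $\{-y_0\}$ if $\tau<0$, and is $\{-y_0,y_0\}$ if $\tau=0$.
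\end{lemma}

\begin{proof}
By \eqref{eq:out}, the reduced objective is $V(y)-\eta\tau\chi(14ny)$, where, with $\vartheta=10y/\delta$,
\[
\frac{100}{\delta^2}V(y)=\frac12\vartheta^2-50\,h_m\Bigl(\frac{\sin^2\vartheta}{50}\Bigr).
\]
The second term depends only on $t=\sin^2\vartheta$, so every minimizer of $V$ has $|\vartheta|\le\pi/2$. On this interval the right side equals $\frac12\arcsin^2\sqrt t-50h_m(t/50)$, with $t\in[0,1]$.

The series $\arcsin^2\sqrt t=t+t^2/3+\cdots$ has positive coefficients. By \eqref{eq:cauchy} with $\varrho_m=1/10$, the second derivative in $t$ is at least $\frac13-\frac{16}{50}>0$. The first derivative at $t=1/2$ is at most $\pi/4-0.94<0$. So the minimizing $t$ is unique and exceeds $1/2$. Hence $V$ has exactly two minimizers $\pm y_0$, and $y_0>\pi\delta/40>1/(14n)$.

The function $\chi(14ny)$ attains its maximum $1$ at $y_0$ and its minimum $0$ at $-y_0$. The claim follows.
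\end{proof}

Put $\bar y=y+y_0$ and $U=\frac1n(\bar y+\sum_ku_k)$. Using $\bar y$ and $U$ in place of $y$ and $U_0$ in the objectives of $x_1$, $v_l$ and $u_k$ only adds constants. We do so from now on.

\begin{lemma}[Growth to constant size]\label{lem:relay}
Fix $(x_1,v)$. If $\chi(20x_1-1)\Gamma(v)=0$, the continuation has $U=0$. If this product equals $1$, the continuation has $U\ge m^2/(20n^2)$.
\end{lemma}

\begin{proof}
Consider the factors of the product in $\tau$ that a history has already determined. Call the history \emph{dead} if one of them is $0$, and \emph{live} if all of them are $1$. After a dead history, $\tau=-\frac12$ and $\bar y=0$ whatever the remaining $u$-levels do. By backward induction they all choose $0$. This proves the first claim.

We show by induction on $k$ that, after a live history with $u_k,\dots,u_1$ still to be chosen,
\[
\bar y+\sum_{l\le k}u_l\ge S_k:=\frac1{7n}+\frac{k(k+1)}{20n}.
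\]
For $k=0$ this is Lemma~\ref{lem:switch}. For $k\ge1$, put $c=k/(8n)$ and $c'=(k+1)/(8n)$. Let $u_k$ be the decision made, and let $\Sigma=\bar y+\sum_{l<k}u_l$ in its continuation. The alternative decision $c'$ keeps the history live. By optimality and the induction hypothesis,
\[
\frac12u_k^2-\frac\Sigma n\le\frac12c'^2-\frac{S_{k-1}}n=\frac1{n^2}\Bigl(\frac{(k+1)^2}{128}-\frac17-\frac{k(k-1)}{20}\Bigr)<0.
\]
A decision $u_k\le c$ makes the history dead and has nonnegative objective value. So $u_k>c$, and the same inequality gives
\[
u_k+\Sigma\ge c+S_{k-1}-\frac n2(c'^2-c^2)=S_{k-1}+\frac{14k-1}{128n}\ge S_{k-1}+\frac k{10n}=S_k.
\]
Taking $k=m$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
Lemmas~\ref{lem:class} and~\ref{lem:member} give the opening assertions. Indeed, without the two negligible terms, $0$ is a dominant strategy at every level. We next show that every solution satisfies
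\begin{equation}\label{eq:gap}
x_1>1/20\ \text{ if the formula is true},\qquad|x_1|\le n^{-1/2}\ \text{ if it is false}.
\end{equation}

Decode $b_l$ as true exactly when $v_l\ge0$. For $v_l=\pm1/n$, the values of the two literals equal their Boolean values. For arbitrary $v_l$, they are at most the Boolean values if $b_l$ is existential, and at least the Boolean values if it is universal. The function $\Gamma$ is nondecreasing in each literal value.

Suppose that the formula is true and that $x_1=1/10$ is played. Consider histories $v_1,\dots,v_l$ in which every existential move is $\pm1/n$ and the remaining quantified formula, under the decoded bits, is true. We claim that their continuations satisfy
\[
U\ge\frac{m^2}{20n^2}-\frac{m-l}{2n^2}.
\]
For $l=m$ we have $\Gamma=1$, and Lemma~\ref{lem:relay} applies. For $l<m$, any move of a universal level leads to another such history. An existential level can reach one by playing $\pm1/n$, at cost $1/(2n^2)$. By optimality, its actual move yields a value of $U$ that is smaller by at most this cost. This proves the claim.

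The decision $x_1=1/10$ therefore has objective value at most $\frac1{200}-\frac{m^2}{20n^2}+\frac m{2n^2}$. This tends to $\frac1{200}-\frac1{180}<0$. Any $x_1\le1/20$ gives $U=0$ and a nonnegative value. This proves the first half of \eqref{eq:gap}.

Suppose that the formula is false, and let $x_1$ be arbitrary. Consider histories in which every universal move is $\pm1/n$ and the remaining formula is false. At $l=m$ they have $\Gamma=0$ and $U=0$. The same induction, with the roles exchanged, gives $U\le m/(2n^2)$ at $l=0$. The decision $x_1=0$ has objective value $0$. So an optimal $x_1$ satisfies $\frac12x_1^2\le U\le m/(2n^2)$, which proves the second half of \eqref{eq:gap}.

(a) Take a true formula. The continuous function $\tau$ takes both values $\pm\frac12$, so it vanishes after some history. Apply Lemma~\ref{lem:switch} and \eqref{eq:gap}.

(b) For large $n$, an approximation to within $1/50$ distinguishes the two cases in \eqref{eq:gap}. The construction takes polynomial time, and deciding quantified Boolean formulas is PSPACE-complete \cite{SM73}.

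(c) Take all quantifiers existential, and use a common $\eta$. For each $e\in\{-1,1\}^m$, a conjunction of $m$ literals gives a true instance $I_e$ with $\Gamma=\prod_l\chi(ne_lv_l)$. The formula $b_1\wedge\neg b_1$ gives a false instance $I_0$ with $\Gamma\equiv0$. The objectives of $I_e$ and $I_0$ agree, together with all their derivatives, outside the open set $\{e_lv_l>0\text{ for all }l\}$. These $2^m$ sets are disjoint.

Run an algorithm with at most $K$ queries on $I_0$. For some $e$, it queries the corresponding set with probability at most $K2^{-m}$. Outside this event, the same random bits produce the same output on $I_e$ and $I_0$. By \eqref{eq:gap}, no output is correct for both. Success probability $2/3$ on both instances therefore requires $K2^{-m}\ge1/3$.
\end{proof}

\end{document}
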